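# Recovery of Disjoint Features via Sparsity and Orthogonality: A Sharp Threshold for Gaussian Label Weights

Claude

*Autonomous unpublished manuscript*

**We ask which features are selected when a projection with $d$ orthonormal columns is learned under an $\ell_1$ penalty, as in the multi-instance model of Zhu, Liao, and Ng (2018), and is shared by $k$ labels. The labels are generated from $d$ hidden features with independent gaussian weights. Each feature involves at most $s$ attributes, and the loadings of each attribute have $\ell_1$ norm $O(s^{-1/2})$. We consider global minimizers with unlimited data and a vanishing penalty, and we find a transition at $k=\sqrt{\pi d/2}$ as $d\to\infty$. If $k$ is smaller by any fixed factor and $s\to\infty$, the learned subspace has vanishing overlap with the hidden one. If $k$ is larger by any fixed factor and the features have disjoint supports, all $d$ features are recovered exactly with high probability, although the loss determines only $k$ directions. For overlapping features, the subspace is recovered approximately when $k/\sqrt d\to\infty$. To obtain the constant, we prove that every $k$-dimensional central section of a cube has at least the mean width of the $k$-dimensional cube of the same side.**

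## 1 Introduction

In multi-instance (MI) learning, a label describes a bag of instances. The dimensionality-reduction model of Sun, Ng, and Zhou (2010) maps each instance $x\in\mathbb R^D$ to $A^Tx\in\mathbb R^d$ and applies a logistic classifier with weight $w$. The columns of $A$ are orthonormal, and the penalty $\|A\|_1=\sum_{i,j}|A_{ij}|$ is meant to make them interpretable. Zhu, Liao, and Ng (2018) gave an augmented Lagrangian method for this model. They closed by proposing an extension to several learning problems, in which the sparse projection would identify features.

The loss sees $A$ only through $Aw$. With $k$ labels, it determines at most $k$ directions in the range of $A$, and the penalty chooses the other $d-k$. How many labels are needed before it chooses them correctly?

**1.1 Related Work on Feature Recovery.** Zhu et al. (2018) showed that the cluster points of bounded iterates are stationary. Recent methods for $\ell_1$-penalized problems on the Stiefel manifold also have local superlinear rates under regularity conditions (Chen & Huang, 2026). These results do not say which features a global minimizer represents.

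Guarantees for learning a shared subspace assume that the task weights span the feature space, so that $k\ge d$ (Du, Hu, Kakade, Lee, & Lei, 2021; Tripuraneni, Jin, & Jordan, 2021). The same is true of the identifiability theory of Lachapelle et al. (2023), where sparsity is imposed on the task weights. Our use of the least penalty that realizes a given linear map follows the study of representation costs by Dai, Karzand, and Srebro (2021).

After transposition, our problem is a form of dictionary learning with $d$ atoms in $\mathbb R^k$. Local correctness of $\ell_1$ criteria was studied by Gribonval and Schnass (2010) and, for overcomplete dictionaries, by Geng and Wright (2014). Sun and Huang (2025) obtained global identifiability for a different criterion, which includes a volume term. We know of no earlier recovery threshold for the orthogonally constrained $\ell_1$ criterion with $k<d$.

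Our geometric result is related to the theorem of Vaaler (1979) that coordinate subspaces minimize the volume of central sections of the cube. Related comparisons for gaussian measure appear in Meyer and Pajor (1988) and Barthe, Guédon, Mendelson, and Naor (2005). Karasev (2025) observed that Vaaler's theorem follows from an argument of Rogers (1958), because a face of codimension $c$ of the section is at distance at least $\sqrt c$ from the origin. We use that distance bound too. We have not found the mean width inequality in the literature.

**1.2 Motivation.** Two kinds of projections compete. The first consists of the $d$ hidden features. The second, which we call collapsed, spends $k$ dense columns on the $k$ classifiers and fills the other columns with coordinate vectors. For features of equal size $s$ with disjoint supports and flat loadings, their penalties are $d\sqrt s$ and about $k\sqrt{2ds/\pi}+d$. For large $s$, these agree at $k=\sqrt{\pi d/2}$.

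The aim of this letter is to show that no other projection changes this comparison. The main difficulty is that a projection may use more than $k$ dense columns, and redundant columns allow sparser coefficients. We show that this redundancy gives no gain to leading order.

Section 2 formulates the problem and states the two theorems. Section 3 gives examples, and section 4 concludes. The proofs are in the appendixes.

## 2 Dimensionality Reduction with Several Labels

For a matrix $X$, we write $X_i$ for its $i$th row, regarded as a column vector, and $\|X\|$ for its spectral norm. We set $\|X\|_{2,1}=\sum_i\|X_i\|_2$.

**2.1 The Optimization Problem.** Let $X=(x_1,\dots,x_n)$ be a random bag whose distribution has full support in $\mathbb R^{D\times n}$. For $v\in\mathbb R^D$, the softmax posterior is

$$P(v,X)=\frac{\sum_jp_je^{\beta p_j}}{\sum_je^{\beta p_j}},\qquad p_j=\frac1{1+e^{-v^Tx_j}}.$$

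With labels $y_1,\dots,y_k\in\{0,1\}$ and weights $W=(w_1,\dots,w_k)$, the population version of the model is

$$\min_{A\in\mathbb R^{D\times d},\,W\in\mathbb R^{d\times k}}\ \sum_{c=1}^k\mathbb E\big(P(Aw_c,X)-y_c\big)^2+\alpha\|A\|_1\quad\text{subject to}\quad A^TA=I_d.\tag{2.1}$$

We assume that the model is correct. Thus, there are $A_0$ with $A_0^TA_0=I_d$ and $G\in\mathbb R^{d\times k}$ such that $\mathbb E(y_c\mid X)=P(A_0Ge_c,X)$. By lemma 1 in appendix A, as $\alpha\downarrow0$, every cluster point of optimal projections solves

$$\min_A\ \|A\|_1\quad\text{subject to}\quad A^TA=I_d,\quad AA^TA_0G=A_0G.\tag{2.2}$$

In words, we seek the orthonormal frame of least $\ell_1$ norm whose span contains the true classifiers. We measure success by the overlap

$$\operatorname{ov}(A)=\|A_0^TA\|_F^2/d\in[0,1],$$

which is the mean squared cosine of the principal angles between the two subspaces.

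**2.2 The Threshold.** We let $d\to\infty$ and allow $D,s,k$, and $A_0$ to depend on $d$, subject to the following conditions.

**Blanket Assumptions**

1. $A_0$ is deterministic, and the entries of $G$ are independent standard gaussian variables.
2. Each column of $A_0$ has at most $s$ nonzero entries. Each row has $\ell_1$ norm at most $\Delta/\sqrt s$, where $\Delta\ge1$ is fixed.

"With high probability" means with probability tending to one. Set

$$k_*=\sqrt{\pi d/2}.$$

**Theorem 1.** *Under the blanket assumptions, fix $\varepsilon>0$ and $\kappa>1$. Each of the following holds with high probability.*

*i. If $1\le k\le(1-\varepsilon)k_*$ and $s\to\infty$, then every solution $A$ of problem 2.2 satisfies*

$$\operatorname{ov}(A)=o(1),\qquad\|A\|_1=\big(k/k_*+o(1)\big)\|A_0\|_{2,1}.$$

*ii. If $k\ge\kappa k_*$, then every solution satisfies*

$$1-\operatorname{ov}(A)\le\frac{\Delta}{\kappa-1}\cdot\frac{\|A_0\|_1-\|A_0\|_{2,1}}{d\sqrt s}+o(1)\le\frac{\Delta}{\kappa-1}+o(1).$$

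*iii. If $k\ge(1+\varepsilon)k_*$ and the columns of $A_0$ have disjoint supports, then $A_0$ is the unique solution up to the order and signs of its columns.*

The proof is given in appendix A. For large disjoint features, the overlap jumps from $o(1)$ to exactly one at $k_*$. At that point, the loss determines only a fraction $O(d^{-1/2})$ of the directions.

**2.3 Sections of the Cube.** Suppose that a vector $g\in\mathbb R^k$ is represented as $B^Tb$, where $\|B\|\le1$. Then

$$\|b\|_1\ge\sup_{x\in K_B}\langle g,x\rangle,\qquad K_B=\{x\in\mathbb R^k:\|Bx\|_\infty\le1\}.$$

The next theorem shows that for gaussian $g$, no redundant system $B$ is cheaper on average than an orthonormal basis.

**Theorem 2.** *Let $B\in\mathbb R^{m\times k}$ satisfy $\|B\|\le1$, and let $g\sim N(0,I_k)$. For every $t>0$,*

$$\mathbb E\max_{x\in K_B}\Big(t\langle g,x\rangle-\tfrac12\|x\|_2^2\Big)\ge\mathbb E\max_{x\in[-1,1]^k}\Big(t\langle g,x\rangle-\tfrac12\|x\|_2^2\Big)\ge k\Big(t\sqrt{2/\pi}-\tfrac12\Big).\tag{2.3}$$

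*Consequently, $\mathbb E\sup_{x\in K_B}\langle g,x\rangle\ge k\sqrt{2/\pi}$. In particular, every $k$-dimensional central section of $[-1,1]^m$ has mean width, measured in its own subspace, at least that of $[-1,1]^k$.*

The proof is given in appendix B. The bound is attained at $B=I_k$. Combining Vaaler's theorem with Urysohn's inequality gives a bound that is asymptotically smaller by a factor $\sqrt e$, which would not locate the threshold.

## 3 Examples

**3.1 Group Averages.** Let each feature equal $s^{-1/2}$ on its own group of $s$ attributes, with any number of irrelevant attributes added. Then $\Delta=1$. If $s\to\infty$ and $k/k_*\to\kappa\ne1$, theorem 1 gives the optimal value

$$\big(\min\{\kappa,1\}+o(1)\big)\,d\sqrt s.$$

The failure below $k_*$ is caused by the penalty. Two labels already determine the groups, because two nonzero rows of $A_0G$ are almost surely parallel only when they belong to the same group.

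The condition $s\to\infty$ in part i cannot be dropped. If $s=1$, the solutions are signed coordinate frames, and one label identifies the right coordinates.

**3.2 Overlapping Features.** Let $d$ be even. Let $A_1$ be block diagonal, with $3\times2$ blocks whose columns are an orthonormal basis of $(1,1,1)^\perp$. Put $A_0=A_1\otimes(\mathbf 1_q/\sqrt q)$ with $q\to\infty$. The assumptions hold with $s=3q$ and $\Delta=3$.

Every unit vector in the range of $A_0$ has $\ell_1$ norm at least $\sqrt{2q}$, while $\|A_0\|_{2,1}=d\sqrt{3q/2}$. By lemma 2 below, with high probability no solution spans the hidden subspace when $k\le(2/\sqrt3-\varepsilon)k_*$. Hence, disjointness cannot be omitted from part iii. Parts i and ii still show that $\sqrt d$ is the right order for approximate recovery.

## 4 Conclusion

Under the blanket assumptions, sparsity and orthogonality recover $d$ large disjoint features once the number of labels passes $\sqrt{\pi d/2}$, and they miss the hidden subspace below that number. These results concern global minimizers of the population problem as the penalty vanishes. We do not prove that an iterative method finds these minimizers, and we give no finite-sample bound. The exact threshold for overlapping features remains open.

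## Appendix A: Analysis of the Minimizers

We first justify problem 2.2.

**Lemma 1.** *For fixed $A_0$ and $G$, problem 2.1 has a solution $(A_\alpha,W_\alpha)$ for every sufficiently small $\alpha>0$. Every cluster point of $A_\alpha$ as $\alpha\downarrow0$ solves problem 2.2.*

**Proof of Lemma 1.** Up to a constant, the loss is $F(AW)$, where

$$F(V)=\sum_c\mathbb E\big(P(Ve_c,X)-P(A_0Ge_c,X)\big)^2.$$

This function is continuous. If $F(V)=0$, full support gives equality of the posteriors on all bags. Bags of identical instances then give $V=A_0G$.

Suppose that a column of $V$ tends to infinity with limiting direction $\theta$. Its posterior tends to one on the open set of bags with $\theta^Tx_j>0$ for all $j$. By Fatou's lemma, $F(V)$ does not tend to zero. Hence, $\{F\le f_0\}$ is compact for some $f_0>0$. Since $\|AW\|_F=\|W\|_F$, minimizers exist when $\alpha\|A_0\|_1\le f_0$.

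If $A^*$ solves problem 2.2, then $F(A_\alpha W_\alpha)+\alpha\|A_\alpha\|_1\le\alpha\|A^*\|_1$. Thus, $A_\alpha W_\alpha\to A_0G$ and $\|A_\alpha\|_1\le\|A^*\|_1$, which proves the claim. □

Put $\Lambda=d\sqrt s$ and $c_0=\sqrt{2/\pi}$, so that $k/k_*=c_0k/\sqrt d$. Let $\Omega$ be the set of nonzero rows of $A_0$. Assumption 2 gives

$$|\Omega|\le sd,\qquad\Lambda/\Delta\le\|A_0\|_{2,1}\le\|A_0\|_1\le\Lambda.$$

We use gaussian concentration in the following form. An $L$-Lipschitz function of a standard gaussian vector deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/(2L^2)}$.

**Lemma 2.** *If $1\le k=O(\sqrt d)$ and $s\to\infty$, then with high probability, the optimal value of problem 2.2 is at most $(k/k_*)\|A_0\|_{2,1}+o(\Lambda)$.*

**Proof of Lemma 2.** Set any fixed $d-k$ rows of $A_0$ to zero, and call the result $A_1$. The matrix $\Sigma=A_1^TA_1$ satisfies $0\preceq\Sigma\preceq I_d$ and $\operatorname{tr}\Sigma\ge d(1-\Delta^2/s)$. For large $d$, the matrix $X=A_1G/\sqrt d$ therefore has rank $k$ almost surely. Moreover,

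$$\mathbb E\|X^TX-I_k\|_F^2\le k\Delta^4/s^2+k(k+1)/d=o(k).$$

Let $Q=X(X^TX)^{-1/2}$. With high probability, $\|Q-X\|_F\le\|X^TX-I_k\|_F=o(\sqrt k)$. Both matrices vanish outside the rows in $\Omega$, so

$$\|Q-X\|_1\le\sqrt{sdk}\,\|Q-X\|_F=o(\Lambda).$$

We have $\mathbb E\|X\|_1\le(k/k_*)\|A_0\|_{2,1}$, and $\|X\|_1$ is a $\sqrt{sk}$-Lipschitz function of $G$. Its fluctuation is thus $o(\Lambda)$. Append to $Q$ the coordinate vectors of the zeroed rows. The resulting frame is feasible, and the added cost is $d-k=o(\Lambda)$. □

For the next two lemmas, assume that $k/k_*\to\kappa\in(0,\infty)$. Constants $C$ may depend on $\Delta$ and $\kappa$.

A $p\times q$ standard gaussian matrix has norm greater than $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Put $\mu=d^{-1/5}$, and let $G_J$ be the submatrix with rows in $J$. This estimate, the usual tail bounds for gaussian inner products, and union bounds show that with high probability,

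$$\|G\|\le(1+o(1))\sqrt d,\qquad\frac k2\le\|G_j\|_2^2\le2k,\qquad|\langle G_i,G_j\rangle|\le\mu k\quad(i\ne j),\tag{A.1}$$

$$\|G_J\|^2\le C\big(k+|J|\log(ed/|J|)\big)\quad\text{for every nonempty }J.\tag{A.2}$$

We work on this event. Expanding $\|G^Tx\|_2^2$ gives

$$\|G^Tx\|_2\le\sqrt{2k}\,\|x\|_2+\sqrt{\mu k}\,\|x\|_1.\tag{A.3}$$

Now let $\|x\|_2\le1$ and $\|x\|_1\le c$, with $1\le c\le\sqrt d$. Sort the entries of $x$ by magnitude, and split them into blocks of size $\lceil c^2\rceil$. The $\ell_2$ norms of the blocks sum to at most two, so equation A.2 gives

$$\|G^Tx\|_2^2\le C\big(k+c^2\log(ed/c^2)\big)\le Cc\sqrt d.\tag{A.4}$$

The final bound also holds for $c>\sqrt d$, by equation A.1.

Fix $0<\eta<1/10$, and put $m=\lceil d/\log d\rceil$. For $B\in\mathbb R^{m\times k}$ with $\|B\|\le1$, define

$$h_B(g)=\max\{\langle g,x\rangle:\ x\in K_B,\ \|x\|_2\le2\sqrt k/\eta\}.$$

This function is nonnegative, positively homogeneous, and $(2\sqrt k/\eta)$-Lipschitz. It satisfies $h_B(B^Tb)\le\|b\|_1$. Let $\mathcal N$ be an $\eta^2$-net, in the spectral norm, of the set of such matrices $B$, with $|\mathcal N|\le(3/\eta^2)^{mk}$.

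**Lemma 3.** *Fix an integer $T\ge1$. With high probability, every $B\in\mathcal N$ has an associated set $J_B$ of size $O(m)$ such that*

$$h_B(G^Tr)\ge(c_0-6\eta)k\|r\|_2$$

*for all $r\in\mathbb R^d$ that have at most $T$ nonzero entries and vanish on $J_B$. The implied constant depends only on $\eta$ and $T$.*

**Proof of Lemma 3.** Apply theorem 2 with $t=1/\eta$. The maximizer on the left of equation 2.3 is the projection of $tg$ onto $K_B$, so its norm is at most $t\|g\|_2$. If $\|g\|_2\le2\sqrt k$, the maximum is therefore at most $th_B(g)$. In all cases, it is at most $t^2\|g\|_2^2/2$. Hence, for large $k$, uniformly in $B$,

$$\mathbb Eh_B(g)\ge k(c_0-\eta/2)-\frac1{2\eta}\mathbb E\big[\|g\|_2^2\,\mathbf 1_{\{\|g\|_2>2\sqrt k\}}\big]\ge(c_0-\eta)k.$$

For a fixed unit vector $r$, the vector $G^Tr$ is standard gaussian. Concentration gives

$$\Pr\{h_B(G^Tr)<(c_0-2\eta)k\}\le e^{-\eta^4k/8}.$$

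For each nonempty set $J$ of at most $T$ indices, fix an $\eta^2$-net of the unit sphere of $\mathbb R^J$, of size at most $(3/\eta^2)^T$. Call $J$ *bad* for $B$ if the preceding event occurs at a point of this net. Badness depends only on $G_J$, so disjoint sets are bad independently. For large $d$, the probability of $b$ disjoint bad sets is at most

$$\big(d^T(3/\eta^2)^Te^{-\eta^4k/8}\big)^b\le e^{-\eta^4kb/9}.$$

Take $b$ to be a sufficiently large multiple of $m$, and sum over $\mathcal N$. With high probability, no $B\in\mathcal N$ has $b$ disjoint bad sets.

Let $J_B$ be the union of a maximal disjoint family of bad sets. Then $|J_B|\le Tb$, and no set disjoint from $J_B$ is bad. By equation A.3, $\|G_J\|\le2\sqrt k$ for $|J|\le T$ and large $d$. Passing from the net to the sphere thus loses at most $(2\sqrt k/\eta)(2\sqrt k)\eta^2=4\eta k$. □

Call $A$ *competitive* if it is feasible for problem 2.2 and $\|A\|_1\le\|A_0\|_1$. Every solution is competitive. For its columns $a_l$, put

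$$u_l=\|a_l\|_1/\sqrt s,\qquad m_l=A_0^Ta_l,\qquad M=(m_1,\dots,m_d)=A_0^TA.$$

Then

$$\sum_lu_l\le d,\qquad\|m_l\|_1\le\Delta u_l,\qquad\|M\|\le1.\tag{A.5}$$

Call a column *heavy* if $u_l>\log d$ and *light* otherwise. There are at most $m$ heavy columns. Denote the corresponding submatrices by the subscripts $H$ and $L$, and set

$$R=(I_D-A_LA_L^T)A_0=A_0-A_LM_L^T,\qquad\rho=\sum_{i\in\Omega}\|R_i\|_2.$$

Since $\|R\|\le1$, we have $\rho\le\Lambda$. Since $\|M_L\|\le1$, the triangle inequality in each row gives

$$\|A_L\|_1+\rho\ge\|A_0\|_{2,1}.\tag{A.6}$$

**Lemma 4.** *With high probability, every competitive $A$ satisfies $\|A_H\|_1\ge\kappa\rho-o(\Lambda)$, uniformly in $A$.*

**Proof of Lemma 4.** Fix $\eta$, and apply lemma 3 with $T=\lceil\eta^{-12}\rceil$. Below, $C$ does not depend on $\eta$.

Feasibility gives $RG=A_HY$ with $Y=M_H^TG$. Pad $A_H$ and $Y$ with zeros so that $Y$ has $m$ rows. Since $\|Y\|\le\|G\|$, there is $B\in\mathcal N$ with $\|Y-\|G\|B\|\le\eta^2\|G\|$. Thus,

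$$G^TR_i=\|G\|B^T(A_H)_i+\xi_i,\qquad\sum_i\|\xi_i\|_2^2\le\eta^4k\|G\|^2.$$

The properties of $h_B$ and the bound $|\Omega|\le sd$ yield

$$\sum_{i\in\Omega}h_B(G^TR_i)\le\|G\|\,\|A_H\|_1+C\eta k\Lambda.\tag{A.7}$$

Next, we approximate the rows of $R$ by sparse vectors. Let $M'$ retain the entries of $M_L$ of magnitude at least $\eta^4$. Its columns have $\ell_1$ norm at most $\eta^{-4}$, and $\|M_L-M'\|_F^2\le\eta^4\Delta d$ by equation A.5. Therefore, $R'=A_0-A_LM'^T$ satisfies

$$\|R'\|_1\le2\eta^{-4}\Lambda,\qquad\sum_{i\in\Omega}\|R_i-R'_i\|_2\le\eta^2\sqrt\Delta\,\Lambda.$$

Obtain $r_i$ by keeping the $T$ largest entries of $R'_i$ and then deleting the entries in $J_B$. The first operation has total $\ell_2$ error at most $\|R'\|_1/\sqrt T\le2\eta^2\Lambda$. For the second, $\|R\|\le1$ gives

$$\sum_{i\in\Omega}\big\|R_i|_{J_B}\big\|_2\le\sqrt{sd\,|J_B|}=o(\Lambda).$$

Also, $\|R\|_1\le(1+\Delta\log d)\Lambda$, because $\|m_l\|_1\le\Delta\log d$ for light columns. For large $d$, we obtain

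$$\sum_{i\in\Omega}\|R_i-r_i\|_2\le C\eta^2\Lambda,\qquad\sum_{i\in\Omega}\|R_i-r_i\|_1\le C\Lambda\log d.$$

Since $\sqrt\mu\log d\to0$, equation A.3 gives $\sum_{i\in\Omega}\|G^T(R_i-r_i)\|_2\le C\eta^2\sqrt k\,\Lambda$. Lemma 3 and the Lipschitz bound now imply

$$\sum_{i\in\Omega}h_B(G^TR_i)\ge(c_0-6\eta)k\sum_{i\in\Omega}\|r_i\|_2-C\eta k\Lambda\ge c_0k\rho-C\eta k\Lambda.$$

Combining this with equations A.1 and A.7 gives $\|A_H\|_1\ge\kappa\rho-C\eta\Lambda$ for large $d$. Since $\eta$ is arbitrary, the lemma follows. □

**Proof of Theorem 1.**

**i.** By passing to subsequences, assume that $k/k_*\to\kappa\in[0,1-\varepsilon]$. Let $A$ be a solution.

If $\kappa=0$, lemma 2 gives $\|A\|_1=o(\Lambda)$. Then $\|M\|_F^2\le\|M\|_1\le\Delta\|A\|_1/\sqrt s=o(d)$, and both claims hold.

If $\kappa>0$, lemma 4 and equation A.6 give

$$\|A\|_1\ge\kappa\|A_0\|_{2,1}+(1-\kappa)\|A_L\|_1-o(\Lambda).$$

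Together with lemma 2, this proves the formula for $\|A\|_1$ and shows that $\|A_L\|_1=o(\Lambda)$. Consequently, $\|M\|_F^2\le m+\Delta\|A_L\|_1/\sqrt s=o(d)$.

**ii.** Discard all but the first $\lceil\kappa k_*\rceil$ labels. A solution of the original problem remains competitive. Lemma 4 and equation A.6 give

$$(\kappa-1)\rho\le\|A_0\|_1-\|A_0\|_{2,1}+o(\Lambda).\tag{A.8}$$

The claim follows from

$$d-\|M\|_F^2\le d-\|M_L\|_F^2=\langle A_0,R\rangle\le\Delta\rho/\sqrt s.\tag{A.9}$$

**iii.** Retain $\lceil(1+\varepsilon)k_*\rceil$ labels, and let $A$ be competitive. Disjointness means that $\|A_0\|_1=\|A_0\|_{2,1}$. Equations A.8 and A.9 therefore give

$$\rho=o(\Lambda),\qquad\|M\|_F^2=d-o(d).$$

We improve this to exact recovery in three steps. All estimates are uniform in $A$.

*Step 1: The defect of a column.* Let $S=\operatorname{sign}(A_0)/\sqrt s$, and put

$$n_l=S^Ta_l,\qquad\delta_l=u_l-\langle m_l,n_l\rangle.$$

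We have $\|n_l\|_2\le1$ and $\|n_l\|_1\le u_l$. The matrix $S^TA_0$ is diagonal, and its trace is $\|A_0\|_1/\sqrt s\ge\sum_lu_l$.

Fix $l$, and let $\sqrt s\,v_j$ be the $\ell_1$ norm of $a_l$ on the support of feature $j$. Then $|n_l(j)|\le v_j$ and $|m_l(j)|\le\min\{1,\Delta v_j\}$. Hence,

$$\delta_l\ge\Big(u_l-\sum_jv_j\Big)+\sum_jv_j\big(1-|m_l(j)|\big)\ge0.\tag{A.10}$$

At most one entry of $m_l$ exceeds $3/4$ in magnitude. So all but one of the $v_j$ sum to at most $4\delta_l$, and

$$\sum_{i\ne j}v_iv_j\le8u_l\delta_l.\tag{A.11}$$

Since $|\langle m_l,n_l\rangle|\le1$ and there are at most $m$ heavy columns,

$$\sum_l\delta_l\le\langle S,R\rangle+m\le\rho/\sqrt s+m=o(d).\tag{A.12}$$

*Step 2: Columns of large $\ell_1$ norm.* Fix a small $\tau>0$, and put $z_l=G^Tm_l$. By equation A.4 with $c=\Delta u_l$, there are constants $q\ge2$ and $\gamma>0$ such that

$$\|z_l\|_2^2\le\tau u_l\sqrt d\tag{A.13}$$

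whenever $q<u_l\le\gamma\sqrt d$. We show that this holds for all $l$ in $\mathcal H=\{l:u_l>q\}$ when $d$ is large.

For $l\in\mathcal H$, we have $\delta_l\ge u_l-1\ge1$. Thus, $|\mathcal H|=o(d)$ by equation A.12. Let

$$\Gamma=I_d-\sum_{l\notin\mathcal H}m_lm_l^T,\qquad0\preceq\Gamma\preceq I_d.$$

Its trace is at most $d-\|M\|_F^2+|\mathcal H|=o(d)$. By equation A.11, its off-diagonal entries have total magnitude at most $8\Delta^2q\sum_l\delta_l=o(d)$. So $\|\Gamma\|_1=o(d)$. Feasibility gives $MM^TG=G$, and hence $\sum_{l\in\mathcal H}z_lz_l^T=G^T\Gamma G$.

Fix $\nu\in(0,1)$ and a unit vector $\theta\in\mathbb R^k$. Write $G\theta=x'+x''$, where $x''$ consists of the $\lceil\nu d\rceil$ largest entries. For large $d$, equations A.1 and A.2 give $\|x'\|_\infty^2\le2/\nu$ and $\|x''\|_2^2\le C\nu d\log(e/\nu)$. Therefore,

$$\theta^TG^T\Gamma G\theta\le2x'^T\Gamma x'+2\|x''\|_2^2\le4\|\Gamma\|_1/\nu+2C\nu d\log(e/\nu).$$

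Since $\nu$ is arbitrary, $\|G^T\Gamma G\|=o(d)$. Thus, $\|z_l\|_2^2=o(d)$ for $l\in\mathcal H$, which proves equation A.13 when $u_l>\gamma\sqrt d$ as well.

*Step 3: The defects vanish.* Define

$$Z=S^TA_0-\sum_{l\notin\mathcal H}n_lm_l^T,\qquad E_1=\sum_{l\notin\mathcal H}\delta_l,\qquad E_2=\sum_{l\in\mathcal H}u_l.$$

The trace bound in step 1 gives $\operatorname{tr}Z\ge E_1+E_2$. Equation A.11 gives $\sum_{i\ne j}|Z_{ji}|\le8\Delta qE_1$. Feasibility gives $ZG=\sum_{l\in\mathcal H}n_lz_l^T$.

Take the inner product of row $j$ of this last identity with $G_j/\|G_j\|_2^2$, and sum over $j$. By equation A.1,

$$\operatorname{tr}Z\le16\mu\Delta qE_1+\frac2k\sum_{l\in\mathcal H}\langle z_l,G^T\tilde n_l\rangle,\qquad\tilde n_l(j)=\frac{k\,n_l(j)}{2\|G_j\|_2^2}.$$

Since $|\tilde n_l(j)|\le|n_l(j)|$, equation A.4 gives $\|G^T\tilde n_l\|_2^2\le Cu_l\sqrt d$. With equation A.13, this yields

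$$E_1+E_2\le16\mu\Delta qE_1+C\sqrt\tau\,E_2.$$

Here $C$ does not depend on $\tau$. Choose $\tau$ so that $C\sqrt\tau\le1/2$. Since $\mu\to0$, we get $E_1=E_2=0$ for large $d$.

Thus, $\mathcal H$ is empty and every $\delta_l$ is zero. By equation A.10, each $m_l$ has an entry of magnitude one, so each $a_l$ is a signed column of $A_0$. Orthogonality forces these columns to be distinct. □

## Appendix B: The Mean Width of Cube Sections

The proof compares two differential relations for the projection of a gaussian vector. It uses the fact that the divergence of a projection onto a polyhedron is the dimension of the active face, familiar from degrees-of-freedom calculations (Meyer & Woodroofe, 2000).

**Proof of Theorem 2.** Appending the rows of $(I_k-B^TB)^{1/2}$ to $B$ can only shrink $K_B$. We may therefore assume that $B^TB=I_k$, so that $K=K_B$ is a polytope.

For a face $F$ of $K$, let $b_F$ be the point of its affine hull nearest the origin. Let $P_F$ be the orthogonal projector onto its direction space. At least $k-\dim F$ entries of $Bx$ have magnitude one throughout that affine hull. Hence,

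$$\|b_F\|_2^2=\|Bb_F\|_2^2\ge k-\dim F.\tag{B.1}$$

For the cube $[-1,1]^k$, equality holds on every face, including the cube itself.

Let $\Pi$ be the nearest-point map onto $K$, and define

$$\psi(y)=\max_{x\in K}\big(\langle y,x\rangle-\tfrac12\|x\|_2^2\big),\qquad f(t)=\mathbb E\psi(tg).$$

Then $\nabla\psi=\Pi$, and $f$ is smooth on $(0,\infty)$. The map $\Pi$ is Lipschitz and piecewise affine. Near almost every point $y$, it equals $b_F+P_Fy$, where $F$ is the face containing $\Pi(y)$ in its relative interior.

Let $F$ now be the random face associated with $tg$. Differentiation under the expectation and gaussian integration by parts give

$$f'(t)=\mathbb E\langle g,\Pi(tg)\rangle=t\,\mathbb E\dim F,\qquad f''(t)=\mathbb E\|P_Fg\|_2^2.$$

We compute $\mathbb E\|\Pi(tg)\|_2^2$ in two ways. The definition of $\psi$ shows that it equals $2(tf'-f)$. Since $b_F\perp P_Fg$, it also equals $\mathbb E\|b_F\|_2^2+t^2f''$. By equation B.1,

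$$-t^2f''+\Big(2t+\frac1t\Big)f'-2f=\mathbb E\big(\|b_F\|_2^2+\dim F\big)\ge k.\tag{B.2}$$

The function $f_0$ associated with the cube satisfies equation B.2 with equality.

The function $1+t^2$ solves the corresponding homogeneous equation. Consequently, $v=(f-f_0)/(1+t^2)$ satisfies

$$v''+\Big(\frac{4t}{1+t^2}-\frac2t-\frac1{t^3}\Big)v'\le0.$$

Equivalently, $pv'$ is nonincreasing, where $p(t)=(1+t^2)^2t^{-2}e^{1/(2t^2)}>0$.

Both polytopes are bounded and contain the origin, so $0\le f(t),f_0(t)\le c\,t$ for some constant $c$. Hence, $v(t)\to0$ as $t\to0$ and as $t\to\infty$. If $v$ took a negative value, it would have a negative minimum at some $t_0>0$, with $v'(t_0)=0$. Then $v'\le0$ on $[t_0,\infty)$, contradicting its limit at infinity. Thus, $f\ge f_0$.

Choosing $x=\operatorname{sign}(g)$ gives $f_0(t)\ge k(t\sqrt{2/\pi}-1/2)$, which completes the proof of equation 2.3. Since $f(t)\le t\,\mathbb E\max_{x\in K}\langle g,x\rangle$, dividing by $t$ and letting $t\to\infty$ gives the width bound.

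Finally, if the columns of $B$ are an orthonormal basis of a subspace, then $K_B$ is isometric to the section of $[-1,1]^m$ by that subspace. Its gaussian width is its mean width times a factor that depends only on $k$. The gaussian width of $[-1,1]^k$ is $k\sqrt{2/\pi}$, and the last assertion follows. □
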